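\documentclass[leqno]{article}
\usepackage[english]{babel}
\usepackage{a4wide}
\usepackage{amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}

\begin{document}

\title{\textbf{How much damping makes classical Schwarz methods for time-harmonic elastic waves converge?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On two overlapping half planes, any positive damping makes the classical Schwarz method converge for the Helmholtz equation. We show that this fails for the time-harmonic Navier equations, and we find exactly how much damping is needed. We consider a homogeneous isotropic medium with non-negative Poisson ratio and the same loss angle $\varphi$ for pressure and shear waves. The method converges for every overlap if and only if $\varphi\ge\varphi_*$, where the critical angle $\varphi_*$ depends only on the Poisson ratio. In particular, the quality factor $Q=\cot\varphi$ must be smaller than $43/6$, and its largest admissible value tends to zero in the incompressible limit. If convergence is required only for overlaps of at least $\delta$, the loss angle needed in a given material is of exact order $(1+\omega\delta/C_s)^{-2}$, where $\omega$ is the frequency and $C_s$ the shear speed.
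\end{abstract}

\section{Mathematical model}\label{sec:1}

Elastic waves lose energy as they travel through real materials, and seismic simulations in the frequency domain usually account for this loss. Damping is also added on purpose, to build preconditioners for the undamped problem \cite{APT,TY}. In both cases the simplest model is the damped Navier equation
\begin{equation}\label{Navier}
-\left(\Delta^e+\rho\,\omega^2e^{-\ii\varphi}\right)\bu=\mathbf f\quad\mbox{in }\Omega,\qquad
\Delta^e\bu=\mu\Delta\bu+(\lambda+\mu)\nabla(\nabla\cdot\bu),
\end{equation}
with constant density $\rho>0$, constant Lam\'e coefficients $\mu>0$ and $\lambda\ge0$, frequency $\omega>0$ and \emph{loss angle} $\varphi\in(0,\pi)$. After rescaling $\omega$ and $\mathbf f$, this covers Rayleigh damping and complex shifts of $\omega^2$. It also covers media with quality factor $Q$, in which both Lam\'e coefficients are multiplied by $1+\ii/Q$; then $Q=\cot\varphi$. We write
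\[
C_p=\sqrt{\frac{\lambda+2\mu}{\rho}},\qquad C_s=\sqrt{\frac{\mu}{\rho}},\qquad
m=\frac{C_p^2}{C_s^2}=\frac{2(1-\nu)}{1-2\nu}\ge2,
\]
where $\nu\in[0,\frac12)$ is the Poisson ratio.

For $\varphi=0$, Brunet, Dolean and Gander \cite{BDG1,BDG2} computed the convergence factor of the classical Schwarz method on two half planes. They proved that for small overlap the Fourier modes between $\omega/C_p$ and $\omega/C_s$ diverge, whereas for the Helmholtz equation no mode does worse than stagnate. Their remedy in \cite{BDG2} is to change the transmission conditions. For other wave equations, a well studied remedy is absorption. Graham, Spence and Vainikko \cite{GSV} gave amounts of absorption which suffice for additive Schwarz preconditioning of the Helmholtz equation, see \cite{BDGST} for Maxwell's equations, and Gander and Zhang \cite{GZ} examined physical damping in Schwarz methods with impedance conditions. Cocquet and Gander \cite{CG} asked how large a shift is necessary for multigrid. We know of no corresponding result for Schwarz methods in elasticity.

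Since the divergence in \cite{BDG1} is strict, it survives a small amount of damping by continuity. The question is how much damping it survives. We answer this exactly for the two-subdomain decomposition of \cite{BDG1} in Theorem \ref{th:main}. The main step is to show that above the threshold, the first order term in the overlap, which was used in \cite{BDG1,BDG2} as an asymptotic approximation, gives an upper bound on the convergence factor for overlaps of every size. Theorem \ref{th:large} then shows how much damping can be saved by a large overlap.

\section{Classical Schwarz Algorithm with Damping}\label{sec:2}

Let $\Omega=\mathbb R^2$, $\Omega_1=(-\infty,\delta)\times\mathbb R$ and $\Omega_2=(0,\infty)\times\mathbb R$, with overlap $\delta>0$. The iterates of the parallel Schwarz method are the solutions, decaying as $|x|\to\infty$, of
\begin{equation}\label{Schwarz}
\begin{aligned}
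-\left(\Delta^e+\rho\,\omega^2e^{-\ii\varphi}\right)\bu_1^n&=\mathbf f\ \mbox{ in }\Omega_1,&\qquad \bu_1^n&=\bu_2^{n-1}\ \mbox{ on }x=\delta,\\
-\left(\Delta^e+\rho\,\omega^2e^{-\ii\varphi}\right)\bu_2^n&=\mathbf f\ \mbox{ in }\Omega_2,&\qquad \bu_2^n&=\bu_1^{n-1}\ \mbox{ on }x=0.
\end{aligned}
\end{equation}
\emph{From now on lengths are measured in units of $C_s/\omega$}, so that $\delta$ stands for $\omega\delta/C_s$. With $k$ the Fourier variable in the $y$ direction, we set
\[
\lambda_s=\sqrt{k^2-e^{-\ii\varphi}},\quad \lambda_p=\sqrt{k^2-e^{-\ii\varphi}/m},\quad
Z=m\lambda_p+\lambda_s,\quad E_s=e^{-\delta\lambda_s},\quad E_p=e^{-\delta\lambda_p},
\]
using principal square roots. The arguments $\alpha_s=\arg\lambda_s$ and $\alpha_p=\arg\lambda_p$ satisfy
$0<\alpha_p\le\alpha_s\le\frac{\pi-\varphi}2$, with $\alpha_p<\alpha_s$ if $k\ne0$. We will often use the identities
\begin{equation}\label{id}
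m\lambda_p^2-\lambda_s^2=(m-1)k^2,\qquad
k^2-\lambda_p\lambda_s=\frac{(\lambda_p-\lambda_s)Z}{m-1}=\frac{e^{-\ii\varphi}Z}{m(\lambda_p+\lambda_s)}\neq0 .
\end{equation}
We first write the convergence factor of \cite[Theorem 1]{BDG1} in a matrix form. The spectral radius is denoted by $\spr$, and $J=\diag(1,-1)$.

\begin{lemma}[Convergence factor]\label{lem:factor}
The convergence factor of the mode $k$ over two iterations of \eqref{Schwarz} is
\begin{equation}\label{A}
\rho_{cla}(k)=\spr\left(Je^{-\delta A}\right)^2,\qquad
A=\frac1Z\begin{bmatrix}\lambda_s(\lambda_p+\lambda_s)&-(m-1)k\lambda_p\\ (m-1)k\lambda_s&m\lambda_p(\lambda_p+\lambda_s)\end{bmatrix}.
\end{equation}
The matrix $A$ has the eigenvalues $\lambda_p$ and $\lambda_s$, and the eigenvalues of $Je^{-\delta A}$ are the roots $z$ of
\begin{equation}\label{char}
k^2(z+E_p)(z-E_s)=\lambda_p\lambda_s(z-E_p)(z+E_s).
\end{equation}
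\end{lemma}

\begin{proof}
The errors solve \eqref{Schwarz} with $\mathbf f=0$. In the unknown $\bw=(\hat u_x,-\ii\hat u_y)^T$, the solutions which decay as $x\to+\infty$ are spanned by the pressure wave $(-\lambda_p,k)^Te^{-\lambda_px}$ and the shear wave $(k,-\lambda_s)^Te^{-\lambda_sx}$. By \eqref{id}, the two vectors are independent, and they are eigenvectors of $A$ for $\lambda_p$ and $\lambda_s$. Hence $\bw_2^n(x)=e^{-xA}\bw_2^n(0)$, and by reflection $\bw_1^n(x)=Je^{(x-\delta)A}J\bw_1^n(\delta)$. The transmission conditions now give
\[
\bw_2^{n+2}(0)=\left(Je^{-\delta A}\right)^2\bw_2^n(0),
\]
and a similar matrix acts on $\bw_1^n(\delta)$. From
\begin{equation}\label{exp}
e^{-\delta A}=E_sI+\frac{E_p-E_s}{\lambda_s-\lambda_p}(\lambda_sI-A)
\end{equation}
and $A_{22}-A_{11}=(m-1)(k^2+\lambda_p\lambda_s)/Z$, the matrix $Je^{-\delta A}$ has the trace
$\frac{k^2+\lambda_p\lambda_s}{k^2-\lambda_p\lambda_s}(E_s-E_p)$. Its determinant is $-E_pE_s$, and \eqref{char} follows.
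\end{proof}

We say that the method \emph{converges} if $\rho_{cla}(k)<1$ for all $k$, and that it \emph{diverges} if $\rho_{cla}(k)>1$ for some $k$. These are also statements about norms, because $Je^{-\delta A}$ is continuous in $k$ and tends to zero as $|k|\to\infty$, by \eqref{exp}. In the first case its powers therefore decay geometrically and uniformly in $k$, and all interface errors in $L^2(\mathbb R)^2$ converge geometrically. In the second case the iteration operator on $L^2(\mathbb R)^2$ has spectral radius larger than one, and some errors are unbounded. Since $\rho_{cla}$ is even, we take $k\ge0$.

For the Helmholtz equation the same computation gives the factor $|E_s|^2$, which is less than one for all $\varphi>0$ and $\delta>0$. For the Navier equations, the decisive quantity is the first diagonal entry of $A$,
\begin{equation}\label{a}
a(k):=\frac{\lambda_s(\lambda_p+\lambda_s)}{m\lambda_p+\lambda_s},
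\end{equation}
which does not depend on the overlap. We call $\varphi$ \emph{admissible} if $\Re a(k)\ge0$ for all $k$.

\begin{theorem}[Critical loss angle]\label{th:angle}
For $m\ge2$, the admissible angles form an interval $[\varphi_*,\pi)$, and $\Re a(k)>0$ for all $k$ if $\varphi>\varphi_*$. The angle $\varphi_*=\varphi_*(m)$ is non-decreasing in $m$, and
\begin{equation}\label{bounds}
\arctan\frac6{43}<\varphi_*<\frac\pi2,\qquad\quad
\frac\pi2-\varphi_*\sim\frac32\,(2m)^{-1/3}\quad\mbox{as }m\to\infty.
\end{equation}
\end{theorem}

\begin{proof}
We have $\arg a=\alpha_s+\arg(\lambda_p+\lambda_s)-\arg Z$ and $\alpha_p\le\arg Z\le\arg(\lambda_p+\lambda_s)\le\alpha_s$, so that
\begin{equation}\label{arga}
\alpha_s\le\arg a\le2\alpha_s-\alpha_p<\pi-\varphi.
\end{equation}
In particular $\arg a\to0$ as $k\to\infty$, uniformly in $\varphi$. Thus $\max_k\arg a$ exists and is continuous in $\varphi$, and $\varphi$ is admissible exactly when this maximum is at most $\frac\pi2$. The admissible set is therefore closed in $(0,\pi)$, and by \eqref{arga} it contains a neighborhood of $\frac\pi2$.

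For $k>0$ we can write $k/a=h(-e^{-\ii\varphi}/k^2)$, where
\[
h(w)=\frac{m\sqrt{1+w/m}+\sqrt{1+w}}{\sqrt{1+w}\,\big(\sqrt{1+w/m}+\sqrt{1+w}\big)} .
\]
This function is holomorphic near the closed sector $|\arg w|\le\pi-\varphi$, vanishes at infinity, and satisfies $h(\bar w)=\overline{h(w)}$ and $h(0)>0$. If $\varphi$ is admissible, then $\Re h\ge0$ on the boundary of the sector, and so $\Re h>0$ inside by the minimum principle. Since also $a(0)=\lambda_p$, we get $\Re a>0$ for all $k$ at every larger angle. This proves the first statement, once we know that some angle is not admissible.

By \eqref{id} we have $1/(ma)=e^{\ii\varphi}(k^2/\lambda_s-\lambda_p)$. For fixed $k$ and $\varphi$, the derivative of this expression with respect to $1/m$ is $1/(2\lambda_p)$, which has positive real part. An angle that is not admissible for one $m$ is therefore not admissible for any larger $m$. Now take $m=2$, $\tan\varphi=\frac6{43}$ and $k^2=51/L^2$, where $L^2=|86-12\ii|$. Then
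\begin{equation}\label{example}
L\lambda_s=1+6\ii,\qquad L\lambda_p=3+\ii,\qquad
La=\frac{(1+6\ii)(4+7\ii)}{7+8\ii}=\frac{-18+521\ii}{113}.
\end{equation}
This angle is not admissible, which gives the monotonicity and the bounds in \eqref{bounds}.

It remains to let $m\to\infty$. For fixed $\varphi<\frac\pi2$ and $k>0$ we have $ma\to\lambda_s(k+\lambda_s)/k$, whose real part is negative if $k$ is small. Hence $\varphi_*\to\frac\pi2$. At $\varphi=\varphi_*$ we have $\max_k\arg a=\frac\pi2$, that is,
$\frac\pi2-\varphi_*=\min_k(T_0+T_1+T_2+T_3)$ with the non-negative terms
\[
T_0=\pi-\varphi_*-2\alpha_s,\quad T_1=\alpha_p,\quad T_2=\alpha_s-\arg(\lambda_p+\lambda_s),\quad T_3=\arg Z-\alpha_p .
\]
Uniformly for $\frac12m^{-1/3}\le k\le m^{-1/12}$ we have $\lambda_s\to e^{\ii\pi/4}$ and $\lambda_p\sim k$, and
\[
T_0\sim k^2,\qquad T_1\sim\frac1{2mk^2},\qquad T_2\sim\frac k{\sqrt2},\qquad T_3=O\Big(\frac1{mk}\Big).
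\]
The minimum of $\frac1{2mk^2}+\frac k{\sqrt2}$ is $\frac32(2m)^{-1/3}$. It is attained at $k^3=\sqrt2/m$, where $T_0+T_3=O(m^{-2/3})$. Values of $k$ outside the range above give more: $T_1$ decreases in $k$, so $T_1\ge(2+o(1))m^{-1/3}$ below the range, and $T_0$ increases in $k$, so $T_0\ge(1+o(1))m^{-1/6}$ above it.
\end{proof}

The matrix $Je^{-\delta A}$ has an eigenvalue $1-\delta a+O(\delta^2)$, so admissibility is necessary for convergence with small overlap. This expansion says nothing about larger overlaps, and at the critical angle its first order term does not decide convergence even for small ones. To go further we subtract $aI$ from $A$ and use the following lemma. It can be read as a convergence result for the Schwarz method applied to $(\partial_x^2-\xi_1^2)(\partial_x^2-\xi_2^2)u=0$, when $u$ and $\partial_xu$ are transmitted. The case $\xi_1=\xi_2>0$ is the biharmonic equation, for which see \cite{GL}.

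\begin{lemma}[A fourth order Schwarz iteration]\label{lem:key}
Let $B$ be a complex $2\times2$ matrix with $B_{11}=0$ and eigenvalues $\xi_1,\xi_2$, and let $K=\xi_1\xi_2(\xi_1+\xi_2)$. If $\xi_1$, $\xi_2$ and $K$ have positive real parts, then $\spr(Je^{-B})<1$.
\end{lemma}

\begin{proof}
Let $P=\frac12(\xi_1+\xi_2)$, $D=\frac12(\xi_2-\xi_1)$ and $\sigma=\Re P$. We have
$e^{-B}=e^{-P}\big(\cosh D\,I-\frac{\sinh D}{D}(B-PI)\big)$, so the characteristic polynomial of $Je^{-B}$ is
\begin{equation}\label{poly}
z^2-2e^{-P}Yz-e^{-2P},\qquad Y=P\,\frac{\sinh D}{D}.
\end{equation}
If $Y=\sinh w$, its roots are $e^{-P+w}$ and $-e^{-P-w}$. For $\sigma>0$, both lie in the open unit disk exactly when $|\Re w|<\sigma$, which means that $Y$ lies in the open ellipse
\begin{equation}\label{ellipse}
\mathcal E(Y):=\frac{(\Re Y)^2}{\sinh^2\sigma}+\frac{(\Im Y)^2}{\cosh^2\sigma}<1 .
\end{equation}
We first prove this in a limiting case, and then apply the maximum principle.

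\medskip
\emph{Step 1: the case $\Re\xi_1=0$, $\Re\xi_2>0$, $\Re K>0$.} Here $P=\sigma+\ii p$ and $D=\sigma+\ii\theta$ with $\sigma>0$, and $\Re K=2\sigma(\theta-p)(\theta+3p)$. Thus $\theta\ne0$, and $p$ lies strictly between $-\theta/3$ and $\theta$. For fixed $D$, the number $Y$ is a non-constant affine function of $p$, so $\mathcal E(Y)$ is strictly convex in $p$. It therefore suffices to prove $\mathcal E(Y)\le1$ at the two end points. At $p=\theta$ we have $Y=\sinh D$ and $\mathcal E(Y)=1$.

At $p=-\theta/3$ we have $Y=(\chi_1-\ii\chi_2)(\sinh\sigma\cos\theta+\ii\cosh\sigma\sin\theta)$, where
\[
N=\sigma^2+\theta^2,\qquad\chi_1=\frac{3\sigma^2-\theta^2}{3N},\qquad\chi_2=\frac{4\sigma\theta}{3N},\qquad\chi_1^2+\chi_2^2=1-\frac{8\theta^2}{9N}.
\]
Expanding the squares in \eqref{ellipse} gives
\[
\mathcal E(Y)=\chi_1^2+\chi_2^2+\chi_2^2\left(\frac{\sin^2\theta}{\sinh^2\sigma}-\frac{\cos^2\theta}{\cosh^2\sigma}\right)+2\chi_1\chi_2\frac{\sin\theta\cos\theta}{\sinh\sigma\cosh\sigma}.
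\]
With $s=\sigma/\sinh\sigma$, $t=\sin\theta/\theta$ and $c=\cos\theta/\cosh\sigma$, this becomes
\begin{equation}\label{two}
\mathcal E(Y)-1=\frac{8\theta^2}{9N^2}\Big[\sigma^2\left(3stc-2c^2-1\right)+\theta^2\left(2s^2t^2-stc-1\right)\Big].
\end{equation}
We show that both parentheses are non-positive, using the classical inequalities of Cusa--Huygens and Wilker type (see for example \cite{NS})
\begin{equation}\label{CW}
3\,\frac{\sin v}{v}\le2+\cos v,\qquad 4(1-\cos v)\le v^2+v\sin v .
\end{equation}
They hold for all real $v\neq0$. Indeed, $v-\frac{3\sin v}{2+\cos v}$ has the derivative $\big(\frac{1-\cos v}{2+\cos v}\big)^2$, which gives the first. In the second, the difference of the two sides has the derivative $v(2+\cos v)-3\sin v$, which is non-negative for $v>0$ by the first.

From $1\le\sigma\coth\sigma\le1+\sigma^2/3$ and the first inequality in \eqref{CW} with $v=2\theta$, we get
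\[
3stc\,\cosh^2\sigma=3\sigma\coth\sigma\,\frac{\sin2\theta}{2\theta}\le2+\cos2\theta+\sigma^2\le2\cos^2\theta+\cosh^2\sigma ,
\]
that is, $3stc\le2c^2+1$. The second inequality in \eqref{CW} with $v=2\theta$ reads $t\cos\theta\ge2t^2-1$. Since $t^2\le1$ and $s\ge1/\cosh\sigma$, it gives
\[
2s^2t^2-stc\le2t^2s\Big(s-\frac1{\cosh\sigma}\Big)+\frac s{\cosh\sigma}\le2s^2-\frac s{\cosh\sigma}\le1 .
\]
The last inequality, divided by $s^2$, is $\frac{\sinh^2\sigma}{\sigma^2}+\frac{\tanh\sigma}\sigma\ge2$, and the two terms here are at least $1+\sigma^2/3$ and $1-\sigma^2/3$. So \eqref{two} is non-positive, and $\spr(Je^{-B})<1$ in the case of Step 1.

\medskip
\emph{Step 2: the general case.} We fix $K$ with $\Re K>0$, and let the trace $b=\xi_1+\xi_2$ vary. By \eqref{poly}, the spectral radius depends only on the eigenvalues of $B$, so it equals
\[
F(b)=\spr\left(Je^{-B(b)}\right),\qquad B(b)=\begin{bmatrix}0&1\\-K/b&b\end{bmatrix}.
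\]
The spectral radius of a holomorphic matrix function is subharmonic, by Vesentini's theorem \cite{V}. Hence $F$ is continuous and subharmonic on $\mathbb C\setminus\{0\}$. Let $G$ be the open set of those $b$ for which both eigenvalues of $B(b)$ have positive real part. It lies in the right half plane, and we must show that $F<1$ on $G$.

At a boundary point $b\ne0,\infty$ of $G$, one eigenvalue is purely imaginary. The other has positive real part, since otherwise $K$ would be purely imaginary. So $F(b)<1$ by Step 1.

If $b\to0$ in $G$, then $4D^2=b^2-4K/b\to\infty$. The coefficient $2e^{-P}Y=b(e^{-\xi_1}-e^{-\xi_2})/(2D)$ tends to zero, so \eqref{poly} tends to $z^2-1$, and $F(b)\to1$.

If $b\to\infty$ in $G$, then $\xi_1\xi_2=K/b\to0$, so the eigenvalue of smaller modulus, say $\xi_1$, tends to zero. Since $|e^{-\xi_2}|\le1$, the coefficients of \eqref{poly} are bounded and differ by $o(1)$ from those of $(z-1)(z+e^{-\xi_2})$. Again $F(b)\to1$.

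The maximum principle now gives $F\le1$ on $G$. If $F=1$ at some point, then $F=1$ on a whole component of $G$. This is impossible, because the component has a boundary point other than $0$ and $\infty$, and $F<1$ there.
\end{proof}

We can now prove our main result.

\begin{theorem}[Exact damping threshold]\label{th:main}
Let $m\ge2$. The classical Schwarz method \eqref{Schwarz} converges for every overlap $\delta>0$ if and only if $\varphi\ge\varphi_*(m)$. More precisely:
\begin{enumerate}
\item[(i)] If $\varphi\ge\varphi_*$, then for all $\delta>0$ and all $k$ we have $\rho_{cla}(k)<1$ and
\begin{equation}\label{upper}
\rho_{cla}(k)\le e^{-2\delta\Re a(k)} .
\end{equation}
\item[(ii)] If $\varphi<\varphi_*$, then the method diverges for all sufficiently small $\delta>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For fixed $k$ we have $Je^{-\delta A}=J-\delta JA+O(\delta^2)$, and the simple eigenvalue $1$ of $J$ is perturbed to $1-\delta a+O(\delta^2)$. Hence
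\begin{equation}\label{lower}
\rho_{cla}(k)\ge1-2\delta\Re a(k)+O(\delta^2).
\end{equation}
Choosing $k$ with $\Re a(k)<0$ proves (ii).

Now let $\varphi\ge\varphi_*$. For $k=0$ we have $A=\diag(\lambda_p,\sqrt m\,\lambda_p)$, and (i) is clear. For $k>0$ we apply Lemma \ref{lem:key} to $B=\delta(A-aI)$. This will give \eqref{upper} with strict inequality, and hence also $\rho_{cla}(k)<1$. By \eqref{id}, the eigenvalues of $B$ are
\begin{equation}\label{xi}
\xi_1=\delta(\lambda_p-a)=\frac{\delta(m-1)k^2}{Z},\qquad
\xi_2=\delta(\lambda_s-a)=\frac{\delta(m-1)}{m/\lambda_s+1/\lambda_p},
\end{equation}
and both have positive real part. Their sum is $\delta(\lambda_p+\lambda_s)(m\lambda_p-\lambda_s)/Z$, so
\[
K=\frac{\delta^3(m-1)^2k^2}{m}\;a\;\frac{1-\tau}{(1+\tau)^2},\qquad
\tau=re^{\ii\psi}:=\frac{\lambda_s}{m\lambda_p},\qquad\psi=\alpha_s-\alpha_p\in\left(0,\tfrac\pi2\right).
\]
Let $\theta_+=\arg(1+\tau)$ and $\theta_-=-\arg(1-\tau)$. These are the angles at $-1$ and at $1$ of the triangle with vertices $-1$, $1$ and $\tau$. To obtain $\Re K>0$, it suffices to show
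\begin{equation}\label{argK}
-\frac\pi2<\arg a-\theta_--2\theta_+<\frac\pi2 .
\end{equation}
The upper bound holds because $\varphi$ is admissible, so that $\arg a\le\frac\pi2$.

For the lower bound, we first show that $r\le\frac32$. If $\varphi\le\frac\pi2$, then \eqref{bounds} gives $|m\lambda_p^2|\ge\sin\varphi>6/\sqrt{1885}>\frac18$. If $\varphi\ge\frac\pi2$, then $|m\lambda_p^2|=|mk^2-e^{-\ii\varphi}|\ge1$. In both cases
\[
m^2r^2=\left|1-\frac{(m-1)e^{-\ii\varphi}}{m\lambda_p^2}\right|\le8m-7\le\frac94m^2,
\]
where the last inequality is $(m-2)(9m-14)\ge0$. It follows that
\[
\theta_+=\frac\psi2+\arctan\Big(\frac{r-1}{r+1}\tan\frac\psi2\Big)\le\frac\psi2+\frac{\sin\psi}5 .
\]
The third angle $\gamma=\pi-\theta_+-\theta_-$ of the triangle satisfies $\cot\gamma=\frac{r^2-1}{2r\sin\psi}\le\frac5{12\sin\psi}$. Hence $\gamma\ge\arctan(\frac{12}5\sin\psi)\ge\sin\psi$, since $\arctan$ is concave on $[0,\infty)$ and $\arctan\frac{12}5>1$. Together these estimates give
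\begin{equation}\label{triangle}
\theta_-+5\theta_+=\pi-\gamma+4\theta_+<\pi+2\psi .
\end{equation}
Finally, \eqref{id} shows that $m\lambda_p^2(1-m\tau^2)=(m-1)k^2$ is positive. As $\Im\tau^2>0$, we deduce
\[
2\alpha_p=-\arg\left(\tfrac1m-\tau^2\right)\ge-\arg\left(1-\tau^2\right)=\theta_--\theta_+ .
\]
With $\arg a\ge\alpha_s=\psi+\alpha_p$ from \eqref{arga}, and then \eqref{triangle}, we obtain
\[
\arg a-\theta_--2\theta_+\ge\psi-\frac{\theta_-+5\theta_+}2>-\frac\pi2 .
\]
This proves \eqref{argK}, and Lemma \ref{lem:key} applies.
\end{proof}

The exponent in \eqref{upper} is optimal, and we obtain the damped counterpart of the divergence rate in \cite[Theorem 2]{BDG1}.

\begin{corollary}[Convergence rate above the threshold]\label{cor:rate}
Let $m\ge2$ and $\varphi>\varphi_*$. Then $a_*:=\min_k\Re a(k)$ is positive, $\max_k\rho_{cla}\le e^{-2a_*\delta}$ for all $\delta>0$, and $\max_k\rho_{cla}=1-2a_*\delta+O(\delta^2)$ as $\delta\to0$.
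\end{corollary}

\begin{proof}
The minimum is attained because $a\sim2k/(m+1)$ as $k\to\infty$, and it is positive by Theorem \ref{th:angle}. We conclude with \eqref{upper}, and with \eqref{lower} at a minimizing $k$.
\end{proof}

\section{Large overlap}\label{sec:3}

The divergence in Theorem \ref{th:main} was found for small overlap. One can therefore hope to replace some of the damping by overlap, and the next theorem shows at what rate this is possible.

\begin{theorem}[Damping needed with large overlap]\label{th:large}
For each $m\ge2$ there are positive constants $c_1$, $c_2$ and $\delta_0$ such that the method \eqref{Schwarz}
\begin{enumerate}
\item[(i)] converges whenever $\varphi\delta^2\ge c_1$;
\item[(ii)] diverges whenever $\varphi\delta^2\le c_2$, $\delta\ge\delta_0$ and $\sin\big(\delta\sqrt{1-1/m}\big)\ge\frac12$.
\end{enumerate}
\end{theorem}

\begin{proof}
The mode $k=0$ always converges, so let $k>0$. We set $\eta=\delta^2\sin\varphi$ and
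\[
g=\frac{\lambda_p\lambda_s}{k^2},\quad \ell_p=\delta|\lambda_p|,\quad\ell_s=\delta|\lambda_s|,\quad
U=\delta\Re\lambda_p=\ell_p\cos\alpha_p,\quad V=\delta\Re\lambda_s=\ell_s\cos\alpha_s .
\]

(i) By Theorem \ref{th:main} we may assume $\varphi<\varphi_*<\frac\pi2$, so that $\eta\ge2c_1/\pi$. The imaginary parts of $\lambda_p^2$ and $\lambda_s^2$ show that $\ell_p^2\ge\eta/m$ and $\ell_s^2\ge\eta$. By the choice of $c_1$, we can thus make $\eta$, $\delta$, $\ell_p$ and $\ell_s$ larger than any given constant depending on $m$.

Suppose that \eqref{char} has a root with $|z|\ge1$. Then $\frac{z+E_p}{z-E_p}=g\,\frac{z+E_s}{z-E_s}$. The left side lies in the closed disk with center $\coth U$ and radius $1/\sinh U$, and the right side in the closed disk with center $g\coth V$ and radius $|g|/\sinh V$. It is therefore enough to show that these disks are disjoint. Comparing the squared distance of the centers with the squared sum of the radii, this is equivalent to
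\begin{equation}\label{disks}
\Gamma\tanh U\tanh V-\cos\beta>\frac1{\cosh U\cosh V},\qquad \Gamma=\frac{|g|+|g|^{-1}}2\ge1,\quad\beta=\alpha_p+\alpha_s .
\end{equation}
We verify \eqref{disks} in the damped versions of the three frequency zones of \cite{BDG1}.

\emph{Low frequencies, $\alpha_p\ge\frac\pi4$.} Let $U'=\arctan\sinh U$ and $V'=\arctan\sinh V$. Since $\ell_p\sin\alpha_p\ge1$, we have $\tan U'>U\ge\cot\alpha_p$. So $U'>\frac\pi2-\alpha_p$, and in the same way $V'>\frac\pi2-\alpha_s$. Hence
\[
-\cos\beta>\cos(U'+V')=\frac1{\cosh U\cosh V}-\tanh U\tanh V,
\]
which implies \eqref{disks}.

\emph{Intermediate frequencies, $\alpha_p<\frac\pi4\le\alpha_s$.} Here $\frac1m\cos\varphi<k^2\le\cos\varphi$, so $|\lambda_s|\le1$. We have $U\ge\ell_p/\sqrt2$, and thus $\tanh U\ge\frac78$. By the concavity of $\tanh$ we have $\tanh V/\cos\alpha_s\ge\sqrt2\tanh(\ell_s/\sqrt2)\ge\frac43$, so $\cos\beta\le\cos\alpha_s\le\frac34\tanh V$. The left side of \eqref{disks} is therefore at least $\frac18\Gamma\tanh V\ge\frac1{16}\min(1,\Gamma V)$. Moreover
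\[
V=\frac{\delta\sin\varphi}{2\Im\lambda_s}\ge\frac{\eta}{2\delta},\qquad
\Gamma\ge\frac1{2|g|}\ge\frac{\delta\cos\varphi_*}{2m\ell_p},\qquad
\Gamma V\ge\frac{\eta\cos\varphi_*}{4m\ell_p}\ge\frac1{\ell_p}.
\]
The left side of \eqref{disks} is thus at least $1/(16\ell_p)$, and the right side is at most $2e^{-\ell_p/\sqrt2}$. As $\ell_p$ is large, \eqref{disks} holds.

\emph{High frequencies, $\alpha_s<\frac\pi4$.} With $\ell=\min(\ell_p,\ell_s)$ we have $U,V\ge\ell/\sqrt2$. We write \eqref{disks} as
\[
(\Gamma-\cos\beta)\tanh U\tanh V>\cos\beta\,(1-\tanh U\tanh V)+\frac1{\cosh U\cosh V}.
\]
The right side is at most $8e^{-\sqrt2\,\ell}$. From \eqref{id} and $|Z|\ge|\lambda_p+\lambda_s|$ we get $|k^2-\lambda_p\lambda_s|\ge1/m$. Since $\delta\ge1$, we also have $k^2\le1+\ell^2$ and $|\lambda_p\lambda_s|\le k^2+1\le2+\ell^2$. Therefore
\[
\Gamma-\cos\beta=\frac{|k^2-\lambda_p\lambda_s|^2}{2k^2|\lambda_p\lambda_s|}\ge\frac1{2m^2(2+\ell^2)^2},
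\]
and \eqref{disks} holds because $\ell$ is large.

(ii) Let $c_2\le1$ and $\kappa=\sqrt{1-1/m}$, and choose the mode $k^2=\frac1m\cos\varphi+\delta^{-2}$. Then $\eta\le c_2$ and, with constants depending only on $m$,
\[
\delta\lambda_p=\sqrt{1+\ii\eta/m},\quad\lambda_s=\ii\kappa+O(\delta^{-2}),\quad
V=\frac{\eta}{2\delta\Im\lambda_s}=O\Big(\frac\eta\delta\Big),\quad g=\frac{\ii m\kappa}\delta\left(1+O(\eta+\delta^{-2})\right).
\]
In particular $|E_p|\le e^{-1}$, and $|E_s+E_p|\ge\frac12$ for large $\delta$. Equation \eqref{char}, divided by $k^2$, is then a small perturbation of $(z+E_p)(z-E_s)=0$, whose roots are uniformly separated. So it has a root
\[
z=E_s\Big(1+2g\,\frac{E_s-E_p}{E_s+E_p}+O(\delta^{-2})\Big),\qquad\mbox{where}\quad
\frac{E_s-E_p}{E_s+E_p}=\tanh\frac{1-\ii\kappa\delta}2+O(\eta+\delta^{-1}).
\]
Since $\log|E_s|=-V$, we obtain
\[
\delta\log|z|=\frac{2m\kappa\sin\kappa\delta}{\cosh1+\cos\kappa\delta}+O(\eta+\delta^{-1}).
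\]
This is positive if $\sin\kappa\delta\ge\frac12$, provided that $c_2$ is small and $\delta_0$ is large.
\end{proof}

\begin{corollary}[Trading damping for overlap]\label{cor:trade}
Let $m\ge2$, and let $\Phi(\delta)$ be the supremum of the loss angles for which \eqref{Schwarz} fails to converge for some overlap of at least $\delta$. Then $\Phi(\delta)\to\varphi_*$ as $\delta\to0$, and $(1+\delta)^2\,\Phi(\delta)$ lies between two positive constants depending only on $m$.
\end{corollary}

\begin{proof}
The limit follows from Theorem \ref{th:main}. Together with Theorem \ref{th:large} (i), it gives $\Phi(\delta)\le\min(\varphi_*,c_1\delta^{-2})$. For the lower bound, the interval $[\delta+\delta_0,\delta+\delta_0+2\pi/\kappa]$ contains an overlap $\delta'$ with $\sin\kappa\delta'=1$, and Theorem \ref{th:large} (ii) gives $\Phi(\delta)\ge c_2/\delta'^2$.
\end{proof}

In the original units, the imaginary shift $\omega^2\sin\Phi$ is of order $\min(\omega^2,C_s^2/\delta^2)$. If the overlap is at most a fixed number of wavelengths, for instance a fixed number of cells of a mesh resolving the waves, the shift must be proportional to $\omega^2$ to guarantee convergence for this and all larger overlaps.

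The convergence results of Sections \ref{sec:2} and \ref{sec:3} also hold for two half spaces in $\mathbb R^3$. After a rotation of the tangential wave vector, the only new component is the horizontally polarized shear wave. It decouples, and its convergence factor $|E_s|^2$ is smaller than one, and smaller than $e^{-2\delta\Re a}$ by \eqref{xi}.

\section{Numerical values}\label{sec:4}

The critical angle is found by solving the scalar equation $\max_k\arg a(k)=\frac\pi2$, with $a$ given by \eqref{a}. Table \ref{tab} shows approximate solutions, together with the largest admissible quality factor $Q_*=\cot\varphi_*$ and the mode $k_*$ at which the maximum is attained. These rounded values are only illustrations, and no proof uses them.

\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c|c}
$\nu$&$m$&$\varphi_*$&$Q_*$&$k_*$\\\hline
$0$&$2$&$9.2^\circ$&$6.2$&$0.78$\\
$1/4$&$3$&$18.1^\circ$&$3.1$&$0.68$\\
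$1/3$&$4$&$24.7^\circ$&$2.2$&$0.61$
\end{tabular}
\caption{Critical damping for three Poisson ratios, with $k_*$ in units of $\omega/C_s$.}\label{tab}
\end{table}

The last row is the material $C_p=1$, $C_s=0.5$ used in the experiments of \cite{BDG1}. In all three rows, $k_*$ lies in the interval $(m^{-1/2},1)$ of intermediate frequencies identified there. The first row shows that little is lost in the bound $Q_*<43/6\approx7.2$, which comes from the exact example \eqref{example}. Rocks typically have quality factors of several tens or more, so their physical attenuation is far too weak to make the method converge with a small overlap.

\section{Conclusion}\label{sec:5}

For the damped Navier equations \eqref{Navier} with $\lambda\ge0$ on two half planes, the classical Schwarz method converges for all overlaps exactly when the loss angle is at least $\varphi_*$. For the Helmholtz equation the corresponding angle is zero. For elastic waves it always exceeds $\arctan\frac6{43}$, and it tends to $\frac\pi2$ in the incompressible limit, so that no positive quality factor works for all materials. The divergence found in \cite{BDG1} is thus much harder to remove than the stagnation known for scalar waves. A generous overlap lowers the required loss angle to the order $(C_s/\omega\delta)^2$, and not further if all larger overlaps are to be covered.

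Our results concern the stationary iteration at the continuous level, without Krylov acceleration. We have not determined the threshold for negative Poisson ratios, for different quality factors of pressure and shear waves, or for more than two subdomains.

\end{document}
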